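# A SHORT PROOF OF LOCAL CONVERGENCE OF THE INEXACT NEWTON-LIKE METHOD FOR INVERSE EIGENVALUE PROBLEMS WITH DISTINCT EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Chung, and Xu proved that their inexact Newton-like method for the symmetric inverse eigenvalue problem converges locally with a prescribed rate $\beta\in(1,2]$, provided that the given eigenvalues are distinct and the Jacobian at the solution is nonsingular. We give a short proof of this theorem with explicit constants. Each approximate eigenvector is measured by its residual with respect to the matrix at the solution, so that the eigenvectors of the intermediate matrices never enter the argument.

*AMS subject classification:* 65F18, 65F10, 65F15.

*Key words:* Inverse eigenvalue problem, inexact Newton-like method, inverse power method, residual bound.

## 1 Introduction

Given real symmetric $n\times n$ matrices $A_1,\dots,A_n$, consider the linear family

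$$A(\mathbf c)=\sum_{j=1}^n c_jA_j,\qquad \mathbf c\in\mathbb R^n, \tag{1.1}$$

with eigenvalues $\lambda_1(\mathbf c)\le\dots\le\lambda_n(\mathbf c)$. In the inverse eigenvalue problem (IEP), one seeks a vector $\mathbf c^*$ at which these eigenvalues take prescribed values $\lambda_1^*,\dots,\lambda_n^*$. We consider the case $\lambda_1^*<\dots<\lambda_n^*$.

Friedland, Nocedal, and Overton [5] studied a Newton-like method for the IEP in which the eigenvectors are updated by one step of the inverse power method. Their proof of quadratic convergence was corrected in [4]. Chan, Chung, and Xu [3] then allowed both the inverse power equations and the Jacobian equation to be solved inexactly. Their main result [3, Theorem 4.7] is that, for distinct eigenvalues and a nonsingular Jacobian at $\mathbf c^*$, the method converges locally with rate $\beta$, where $\beta\in(1,2]$ is a parameter of the stopping rule. Related methods are analyzed in [1, 9]. An extension to multiple eigenvalues, which we do not treat, is given in [10]. We have not examined the proof in [10], and the comparison below is with [3].

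The proof in [3] rests on five lemmas and a corollary. It expands each computed vector in the eigenbasis of the current matrix $A(\mathbf c^k)$ and estimates its distance to one vector of that basis. It then passes to the eigenbasis of $A(\mathbf c^*)$ by the analyticity of simple eigenpairs. This analyticity and a second-order estimate for the approximate Jacobian are quoted from [11].

Our purpose is to show that the passage through the eigenbasis of $A(\mathbf c^k)$ is unnecessary. The shift $\lambda_i^*$ in the inverse power equation is an exact eigenvalue of $A(\mathbf c^*)$. When the equation is multiplied by the corresponding eigenvector, all that remains of its coefficient matrix is $A(\mathbf c^k-\mathbf c^*)$. This one inner product controls both the stopping tolerance and the quality of the new vector. The theorem then follows from two lemmas of a few lines each and one induction. Besides the spectral theorem, we quote only Weyl's inequality, and only for the starting step.

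The tools are classical. Residual bounds in terms of the spectral gap can be found in Parlett [8, Chapter 11]. For inverse iteration with a fixed matrix, it is standard to bound the length of the solution from below by projecting onto an eigenvector, and to deduce that the residual is small, see [2, 7]. We use this device with a fixed shift and a varying matrix. The error equation for the outer iteration and the perturbation argument for the Jacobian are as in [3].

We state the method in §2 and prove the theorem in §3. In §4 we draw two further consequences of the proof for the inner iteration.

## 2 The Inexact Newton-Like Method

Throughout, $\|\cdot\|$ is the 2-norm and $\boldsymbol\lambda^*=(\lambda_1^*,\dots,\lambda_n^*)^T$. Unit vectors $\mathbf p_1^k,\dots,\mathbf p_n^k$ determine an approximate Jacobian $J_k$ with entries $[J_k]_{ij}=(\mathbf p_i^k)^TA_j\mathbf p_i^k$. By (1.1),

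$$[J_k\mathbf x]_i=(\mathbf p_i^k)^TA(\mathbf x)\,\mathbf p_i^k,\qquad \mathbf x\in\mathbb R^n. \tag{2.1}$$

Fix $\beta\in(1,2]$ and a starting point $\mathbf c^0$. The following is Algorithm 3 of [3].

**Algorithm 1: The Inexact Newton-Like Method**

1. *Let $\mathbf p_i^0$, $1\le i\le n$, be orthonormal eigenvectors of $A(\mathbf c^0)$ for the eigenvalues $\lambda_i(\mathbf c^0)$. Put $\tau_0=0$ and solve $J_0\mathbf c^1=\boldsymbol\lambda^*$.*

2. *For $k=1,2,\dots$:*

   (a) *For each $i$, find $\mathbf v_i^k$ such that*
   $$\big(A(\mathbf c^k)-\lambda_i^*I\big)\mathbf v_i^k=\mathbf p_i^{k-1}+\mathbf t_i^k,\qquad \|\mathbf t_i^k\|\le\tfrac14. \tag{2.2}$$

   (b) *Put $\mathbf p_i^k=\mathbf v_i^k/\|\mathbf v_i^k\|$ and $\tau_k=\big(\max_i 1/\|\mathbf v_i^k\|\big)^\beta$.*

   (c) *Find $\mathbf c^{k+1}$ such that*
   $$\|J_k\mathbf c^{k+1}-\boldsymbol\lambda^*\|\le\tau_k. \tag{2.3}$$

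Note that (2.3) also holds for $k=0$. As in [3], it is understood that Step 2(a) can be carried out. This is so whenever the matrix in (2.2) is nonsingular, which is implicit in the analysis of [3]. Our estimates hold for any vectors satisfying (2.2), and Remark 4.1 shows how to continue when the matrix is singular.

## 3 Convergence Analysis

Let $\mathbf c^*$ solve the IEP, and let $\mathbf q_i$ be a unit eigenvector of $A(\mathbf c^*)$ for $\lambda_i^*$. The Jacobian at the solution is the matrix with entries $[J(\mathbf c^*)]_{ij}=\mathbf q_i^TA_j\mathbf q_i$. It satisfies (2.1) with $\mathbf q_i$ in place of $\mathbf p_i^k$. We suppose that the $\lambda_i^*$ are distinct and that $J(\mathbf c^*)$ is nonsingular, and we write

$$B_i=A(\mathbf c^*)-\lambda_i^*I,\qquad \gamma=\min_{i\ne j}|\lambda_i^*-\lambda_j^*|,\qquad L=\max_{\|\mathbf x\|=1}\|A(\mathbf x)\|,\qquad \mu=\|J(\mathbf c^*)^{-1}\|.$$

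(If $n=1$, take $\gamma=1$.) The matrix $B_i$ is symmetric and $B_i\mathbf q_i=\mathbf 0$. By the spectral theorem, $\|B_i\mathbf d\|\ge\gamma\|\mathbf d\|$ whenever $\mathbf d\perp\mathbf q_i$. Each entry of $J(\mathbf c^*)\mathbf x$ is at most $L\|\mathbf x\|$ in modulus, so

$$1\le\mu\|J(\mathbf c^*)\|\le\sqrt n\,\mu L. \tag{3.1}$$

We first record the standard consequences of a small residual $B_i\mathbf p$.

**LEMMA 3.1.** *Let $\mathbf p$ be a unit vector, and define $\theta\in[0,\pi/2]$ by $\cos\theta=|\mathbf q_i^T\mathbf p|$. Then*

$$\sin\theta\le\frac{\|B_i\mathbf p\|}{\gamma},\qquad |\mathbf p^TB_i\mathbf p|\le\frac{\|B_i\mathbf p\|^2}{\gamma}, \tag{3.2}$$

*and for every symmetric matrix $S$,*

$$|\mathbf p^TS\mathbf p-\mathbf q_i^TS\mathbf q_i|\le2\|S\|\sin\theta. \tag{3.3}$$

PROOF. The vector $\mathbf d=\mathbf p-(\mathbf q_i^T\mathbf p)\mathbf q_i$ is orthogonal to $\mathbf q_i$ and has length $\sin\theta$. Thus (3.2) follows from $\|B_i\mathbf p\|=\|B_i\mathbf d\|\ge\gamma\|\mathbf d\|$ and $\mathbf p^TB_i\mathbf p=\mathbf d^TB_i\mathbf p$. The left side of (3.3) equals $|(\mathbf p-\mathbf q_i)^TS(\mathbf p+\mathbf q_i)|$, and

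$$\|\mathbf p-\mathbf q_i\|^2\|\mathbf p+\mathbf q_i\|^2=(2-2\cos\theta)(2+2\cos\theta)=4\sin^2\theta.\qquad\square$$

The next lemma is the whole analysis of the inexact inverse power step.

**LEMMA 3.2.** *Suppose that $(A(\mathbf c)-\lambda_i^*I)\mathbf v=\mathbf p+\mathbf t$, where $\|\mathbf p\|=1$, $|\mathbf q_i^T\mathbf p|\ge3/4$, and $\|\mathbf t\|\le1/4$. Then $\mathbf v\neq\mathbf 0$ and*

$$\frac1{\|\mathbf v\|}\le2L\|\mathbf c-\mathbf c^*\|,\qquad \frac{\|B_i\mathbf v\|}{\|\mathbf v\|}\le4L\|\mathbf c-\mathbf c^*\|. \tag{3.4}$$

PROOF. With $E=A(\mathbf c-\mathbf c^*)$, the equation reads $B_i\mathbf v+E\mathbf v=\mathbf p+\mathbf t$. Since $\mathbf q_i^TB_i=\mathbf 0^T$,

$$\tfrac12\le|\mathbf q_i^T(\mathbf p+\mathbf t)|=|\mathbf q_i^TE\mathbf v|\le\|E\|\,\|\mathbf v\|. \tag{3.5}$$

The same equation now gives $\|B_i\mathbf v\|\le\frac54+\|E\|\|\mathbf v\|\le4\|E\|\|\mathbf v\|$. Both claims follow because $\|E\|\le L\|\mathbf c-\mathbf c^*\|$. $\square$

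We can now prove the theorem, with the constants

$$\alpha=2\mu\Big((2L)^\beta+\frac{16\sqrt n\,L^2}{\gamma}\Big),\qquad \delta=\min\Big\{1,\ (2\alpha)^{-1/(\beta-1)},\ \frac{\gamma}{16\sqrt n\,\mu L^2}\Big\}. \tag{3.6}$$

**THEOREM 3.3.** *Suppose that $\lambda_1^*,\dots,\lambda_n^*$ are distinct, $J(\mathbf c^*)$ is nonsingular, and $1<\beta\le2$. If $\|\mathbf c^0-\mathbf c^*\|\le\delta$, then the matrices $J_k$ formed by Algorithm 1 are nonsingular, and its iterates satisfy*

$$\|\mathbf c^{k+1}-\mathbf c^*\|\le\alpha\|\mathbf c^k-\mathbf c^*\|^\beta\le\tfrac12\|\mathbf c^k-\mathbf c^*\|,\qquad k=0,1,2,\dots. \tag{3.7}$$

*In particular, $\mathbf c^k$ converges to $\mathbf c^*$ with rate $\beta$.*

PROOF. Write $e_k=\|\mathbf c^k-\mathbf c^*\|$. We show by induction that

$$e_k\le\delta,\qquad \tau_k\le(2Le_k)^\beta,\qquad \|B_i\mathbf p_i^k\|\le4Le_k\quad(1\le i\le n), \tag{3.8}$$

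and obtain (3.7) in the course of the induction step.

For $k=0$ only the last inequality needs proof. Weyl's inequality [6, §8.1] states that the $i$th smallest eigenvalues of two symmetric matrices $X$ and $Y$ differ by at most $\|X-Y\|$. Hence the vector

$$B_i\mathbf p_i^0=\big(\lambda_i(\mathbf c^0)-\lambda_i^*\big)\mathbf p_i^0-A(\mathbf c^0-\mathbf c^*)\mathbf p_i^0$$

has norm at most $2Le_0$.

Now let (3.8) hold for some $k\ge0$, and let $\theta_i$ be the angle of Lemma 3.1 for $\mathbf p=\mathbf p_i^k$. By (3.2), (3.6), and (3.1),

$$\sin\theta_i\le\frac{4L\delta}{\gamma}\le\frac1{4\sqrt n\,\mu L}\le\frac14. \tag{3.9}$$

By (2.1) and (3.3) with $S=A(\mathbf x)$, every $\mathbf x\in\mathbb R^n$ satisfies

$$\|(J_k-J(\mathbf c^*))\mathbf x\|\le2\sqrt n\,L\|\mathbf x\|\max_i\sin\theta_i\le\frac{\|\mathbf x\|}{2\mu}.$$

Since $\|J(\mathbf c^*)\mathbf x\|\ge\|\mathbf x\|/\mu$, we get $\|\mathbf x\|\le2\mu\|J_k\mathbf x\|$. In particular, $J_k$ is nonsingular.

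Take $\mathbf x=\mathbf c^{k+1}-\mathbf c^*$. By (2.1), the $i$th entry of $J_k\mathbf c^*-\boldsymbol\lambda^*$ is $(\mathbf p_i^k)^TB_i\mathbf p_i^k$. Therefore (2.3), (3.2), and (3.8) give

$$\begin{aligned}
e_{k+1}&\le2\mu\big(\|J_k\mathbf c^{k+1}-\boldsymbol\lambda^*\|+\|J_k\mathbf c^*-\boldsymbol\lambda^*\|\big)\\
&\le2\mu\Big((2Le_k)^\beta+\sqrt n\,\frac{(4Le_k)^2}{\gamma}\Big)\le\alpha e_k^\beta\le\tfrac12e_k,
\end{aligned}$$

where the last two steps use $e_k\le\delta\le1$ and $\alpha\delta^{\beta-1}\le1/2$. This is (3.7), and it shows that $e_{k+1}\le\delta$.

Finally, (3.9) gives $|\mathbf q_i^T\mathbf p_i^k|\ge1-\sin\theta_i\ge3/4$. So Lemma 3.2 applies to (2.2) at step $k+1$, and yields the other two inequalities of (3.8) for $k+1$. $\square$

Theorem 3.3 contains [3, Theorem 4.7]. The constants $\alpha$ and $\delta$ of [3] are built from auxiliary numbers of which only the existence is asserted. Among these, $\rho_1$ may be increased and $\delta_0$ decreased at will, so the $\alpha$ of [3] can be taken no smaller, and its $\delta$ no larger, than those in (3.6).

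## 4 Remarks on the Inner Iteration

We keep the assumptions that the $\lambda_i^*$ are distinct and $J(\mathbf c^*)$ is nonsingular. Neither of the following remarks is needed for Theorem 3.3.

**REMARK 4.1.** If $A(\mathbf c^k)-\lambda_i^*I$ is singular, then (2.2) may have no solution. In the singular case one may take for $\mathbf p_i^k$ any unit null vector of this matrix and read $1/\|\mathbf v_i^k\|$ as $0$. Then

$$\|B_i\mathbf p_i^k\|=\|A(\mathbf c^k-\mathbf c^*)\mathbf p_i^k\|\le Le_k,$$

so (3.8) is preserved. With this convention, every step of the algorithm can be carried out when $\|\mathbf c^0-\mathbf c^*\|\le\delta$, and Theorem 3.3 holds unchanged.

**REMARK 4.2.** It is observed in [3] that the tolerance $1/4$ in (2.2) can be replaced by any number below $1/2$. In fact any fixed $\eta\in[0,1)$ will do, provided that $L$ is replaced by $M=L/(1-\eta)$ in (3.6).

Indeed, since $M\ge L$, the proof of Theorem 3.3 goes through with $M$ in place of $L$ up to the appeal to Lemma 3.2. By (3.1), the estimate (3.9) becomes

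$$\sin\theta_i\le\frac1{4\sqrt n\,\mu M}\le\frac{1-\eta}4.$$

In the notation of Lemma 3.2, with $e=\|\mathbf c-\mathbf c^*\|$, we then have in place of (3.5)

$$\frac{1-\eta}2\le1-\sin\theta_i-\eta\le|\mathbf q_i^T(\mathbf p+\mathbf t)|\le\|E\|\|\mathbf v\|\le(1-\eta)Me\|\mathbf v\|.$$

Thus $1\le2Me\|\mathbf v\|$, and

$$\|B_i\mathbf v\|\le1+\eta+\|E\|\|\mathbf v\|\le(3+\eta)Me\|\mathbf v\|.$$

These inequalities give (3.4) with $M$ in place of $L$, which closes the induction. The range of $\eta$ cannot be enlarged: for $\eta\ge1$ the residual test accepts $\mathbf v_i^k=\mathbf 0$, and Step 2(b) is undefined.
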